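\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Orientation Determination from Discretized Common Lines\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
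A common line between two Cryo-EM images is recorded as a pair of indices on a polar grid with $n$ rays. We ask how much orientation accuracy this rounding costs. In the usual synthetic model, with $K$ uniformly oriented images and detection rate $p\gtrsim\sqrt{\log K/K}$, we prove that the smallest attainable mean squared error has order $\big(\frac1{npK}+\frac1{n^3p^2K}\big)^2$ for every even $n$ between $4$ and $K$. The bounds match up to absolute constants. In particular, the error decays like $K^{-2}$, even with four rays. The rate is attained by a block stochastic method that performs $O(K^2)$ operations after a spectral initialization. We also prove that, when $np\ge1$, every stationary point of the least unsquared deviation (LUD) objective is worse by a factor of order at least $K$.
\end{abstract}

\section{Introduction}

In cryogenic electron microscopy (Cryo-EM), a molecule is reconstructed from projection images whose orientations are unknown. The Fourier transforms of any two images agree along a line through the origin, and the positions of these common lines determine the orientations up to a global rotation and a choice of handedness \cite{vanheel,ss}.

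Common lines are found by comparing $n$ equally spaced rays of one transform with those of another. The data therefore carry two kinds of error. Many lines are misdetected, and even a correctly detected line is known only to the nearest ray. The first kind has shaped the design of algorithms, while the second is usually treated as small additive noise. In this paper we show that this treatment discards most of the available accuracy.

\textbf{Related work.} Singer and Shkolnisky \cite{ss} introduced eigenvector and semidefinite relaxations and studied them under uniformly random misdetections. The spectrum of the underlying operator was determined in \cite{hs}. Wang, Singer and Wen \cite{wsw} proposed the least unsquared deviation (LUD) objective, which Pan et al.\ \cite{pan} minimize by projected gradient steps. Zhang et al.\ \cite{zhang} minimize it much faster with a block stochastic Riemannian subgradient method, and their analysis concerns convergence to stationarity. For the related problem of rotation synchronization, exact recovery is known when the inliers are exact \cite{ws,resync}, or when the unknowns themselves lie on the grid \cite{cc}. Neither holds for rounded common lines.

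For \emph{linear} measurements with a \emph{known} design, reconstruction consistent with the quantization cells improves the squared error from the inverse of the number of measurements to its inverse square \cite{gvt,rg}. This is typical of discontinuous likelihoods \cite{ih}. Efficient decoders attain such rates up to logarithms for independent Gaussian or sub-Gaussian designs \cite{mm,cy}. Those results do not cover common lines, where the measurements are nonlinear, most may be outliers, and the design seen by one image consists of the other unknowns. We know of no earlier guarantee for rounded common lines with squared error decaying faster than $1/K$.

\textbf{Motivations.} The synthetic experiments of \cite{zhang} use $n=360$. With $K=3000$ images and half of the lines correct, six LUD solvers all end with a mean squared error between $3\cdot10^{-7}$ and $5\cdot10^{-7}$, and the best value decreases like $1/K$ when $K$ is raised to $5000$. Is this floor a property of the data, or of the LUD objective? If it comes from the objective, can a block stochastic method reach the true limit?

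\textbf{Main contributions.} We answer both questions in the model of those experiments.
\begin{itemize}
\item We determine the optimal mean squared error up to absolute constants, jointly in $K$, $n$ and the detection rate $p$. For $n^2p\ge1$ it has order $(npK)^{-2}$.
\item We give a block stochastic algorithm that attains this rate with no logarithmic loss. It needs only four rays, and two rays are not enough for any method.
\item For $np\ge1$, we show that stationary points of LUD have mean squared error at least of order $(n^2p^2K)^{-1}$. A better LUD solver therefore cannot close the gap.
\end{itemize}

\section{Problem formulation}

We write $|\cdot|$ for the Euclidean norm, $[\xi]$ for the matrix of $x\mapsto\xi\times x$, and $d(X,X')$ for the rotation angle of $X^TX'$. The letters $c,C$ denote positive absolute constants that may change from line to line. Angles lie in $\R/2\pi\mathbb Z$ and are represented in $(-\pi,\pi]$. Put $\bc(\phi)=(\cos\phi,\sin\phi,0)^T$.

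\textbf{Common lines.} Let $X,X'\in\SO$ have nonparallel viewing directions $v=Xe_3$ and $v'=X'e_3$, at angle $\theta\in(0,\pi)$. Define
\begin{equation}\label{eq:geom}
u=\frac{v\times v'}{|v\times v'|},\qquad t=v\times u,\qquad t'=v'\times u=t\cos\theta+v\sin\theta .
\end{equation}
The common-line angles $\phi,\phi'$ are given by $X\bc(\phi)=u=X'\bc(\phi')$. They are Euler angles of the relative rotation:
\begin{equation}\label{eq:euler}
X^TX'=\exp(\phi[e_3])\exp(\theta[e_1])\exp(-\phi'[e_3]).
\end{equation}

\textbf{Observation model.} Let $n\ge4$ be even and put $a=\pi/n$. The rays form the grid $\mathcal G=2a\mathbb Z/2\pi\mathbb Z$, the cell boundaries form $\mathcal B=a+\mathcal G$, and $q(\phi)$ is the point of $\mathcal G$ nearest to $\phi$. Since $u$ and $-u$ describe the same line, a \emph{symbol} is a class $\{(y,y'),(y+\pi,y'+\pi)\}$ with $y,y'\in\mathcal G$. There are $n^2/2$ symbols. The correct symbol $Y^*(X,X')$ is the class of $(q(\phi),q(\phi'))$.

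The true rotations $R_1,\dots,R_K$ are independent and Haar distributed. Independently for each $i<j$, we observe
\[
Y_{ij}=\begin{cases}Y^*(R_i,R_j)&\text{with probability }p,\\ \text{a uniformly random symbol}&\text{with probability }1-p,\end{cases}
\]
and $Y_{ji}$ is $Y_{ij}$ with its coordinates exchanged. This is the model of \cite[Section 5.1]{zhang}.

Let $H=\mathrm{diag}(-1,-1,1)$. For $O\in\SO$ and $\sigma\in\{0,1\}$, replacing every $R_i$ by $OR_iH^\sigma$ changes no symbol. We call $(O,\sigma)$ a \emph{gauge}; $\sigma$ is the handedness. The error of an estimate $X=(X_1,\dots,X_K)\in\SO^K$ is
\[
\MSE(X)=\min_{O,\sigma}\frac1K\sum_{i=1}^K\|R_i-OX_iH^\sigma\|_F^2 .
\]
The scale that governs it will be
\begin{equation}\label{eq:delta}
\delta=\frac1{npK}+\frac1{n^3p^2K}.
\end{equation}

\textbf{LUD formulation.} For $i<j$, choose $(y,y')\in Y_{ij}$ and put $\bc_{ij}=\bc(y)$ and $\bc_{ji}=\bc(y')$. The LUD problem is
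\begin{equation}\label{eq:lud}
\min_{X\in\SO^K}\ \sum_{i<j}|X_i\bc_{ij}-X_j\bc_{ji}| .
\end{equation}
At a stationary point, that is, a point where the Riemannian subdifferential contains zero, there are subgradients $z_{ij}$ of $|\cdot|$ at $X_i\bc_{ij}-X_j\bc_{ji}$ such that
\begin{equation}\label{eq:stat}
\sum_{j\ne i}X_i\bc_{ij}\times z_{ij}=0\qquad\text{for every }i.
\end{equation}

\section{Proposed algorithm}

\subsection{Initialization}\label{sec:init}

We apply the eigenvector method of \cite{ss} to one block $\mathcal S_0$ of $K_0=\lfloor K/8\rfloor$ images, and extend it to the other images by the Nystr\"om formula. Let $M_{ij}$ be the upper left $2\times2$ block of $\bc_{ij}\bc_{ji}^T$, with $M_{ii}=0$. Let $U\in\R^{2K_0\times3}$ contain the top three eigenvectors of $\mathbf M=(M_{ij})_{i,j\in\mathcal S_0}$, scaled so that $U^TU=\frac23K_0I$, and let $U_j$ be its $2\times3$ blocks. For $i\notin\mathcal S_0$, the first two columns of $X_i$ are the polar factor of $(\sum_{j\in\mathcal S_0}M_{ij}U_j)^T$. The third column is their cross product.

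\subsection{A score supported near the cell boundaries}

Once the estimates are accurate to within $w\ll a$, a line predicted to lie well inside a cell tells us nothing new. The informative lines are those predicted within about $w$ of a boundary, since the symbol says on which side they fall. LUD continues to pull every line toward the center of its cell, which only adds noise.

For a window $0<w\le\frac14$, put $b=a+w$ and $\psi(x)=(1-x^2)_+^4$, and define
\[
\zeta(s)=a\,\frac{\psi\big(\frac{s-a}w\big)-\psi\big(\frac{s+a}w\big)}{1-\psi(2a/w)},\qquad \chi(s)=\one\{|s|\le b\}.
\]
With $\phi,\phi',t,t'$ computed from $(X,X')$, the score of a symbol $Y$ is the vector
\begin{equation}\label{eq:score}
g_w(X,X';Y)=\sum_{(y,y')\in Y}\Big(\zeta(\phi-y)\chi(\phi'-y')\,t'+\chi(\phi-y)\zeta(\phi'-y')\,t\Big).
\end{equation}
We set $g_w=0$ if the viewing directions are parallel. The factor $\zeta$ pushes one predicted angle into its observed cell, and the factor $\chi$ uses the other angle to reject most outliers. The smoothing is in the spirit of the smoothed maximum score estimator \cite{horowitz}, and the shrinking band used below follows margin-based learning of halfspaces \cite{abl}.

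\subsection{Block stochastic updates with a shrinking window}

As in the stochastic methods of \cite{zhang}, each step moves the rotations using their common lines with one block of images. Here each block is used once and then retired. The window is halved after every $m$ steps, starting from $\varepsilon$. Both $m$ and $\varepsilon$ are absolute constants, fixed in Proposition \ref{prop:epoch}.

Put $w_k=\varepsilon2^{1-k}$, let $L$ be the first index with $w_L\le\delta$, and put $\ell_k=\min(k,L+1-k)$. Write $\mathrm{clip}_w$ for the projection onto the ball of radius $w$ in $\R^3$.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{One run with reference set $\mathcal A$}\label{alg:run}
\KwIn{Symbols $Y_{ij}$, detection rate $p$, a set $\mathcal A\subset[K]$ with $|\mathcal A|\ge\lfloor K/3\rfloor$}
Take $\mathcal S_0\subset\mathcal A$, initialize $X_i$ for $i\notin\mathcal S_0$ as in Section \ref{sec:init}, and retire $\mathcal S_0$\;
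\For{epochs $k=1,\dots,L$}{
 \For{$m$ steps}{
  Let $\mathcal S$ be the next $\lfloor K/(20m\ell_k^2)\rfloor$ unretired images of $\mathcal A$\;
  \For{every unretired $i\in[K]\setminus\mathcal S$}{
   $h_i=\mathrm{clip}_{w_k}\Big(\frac1{\pi p|\mathcal S|}\sum_{j\in\mathcal S}g_{w_k}(X_i,X_j;Y_{ij})\Big)$\;
   $X_i\leftarrow\exp([h_i])X_i$\;
  }
  Retire $\mathcal S$\;
 }
}
\KwOut{$X_i$ for $i\notin\mathcal A$}
\end{algorithm}

The blocks are chosen without looking at the data. Since $\sum_k\ell_k^{-2}\le\pi^2/3$, they contain at most $0.29K$ images in total.

To estimate all the rotations, split $[K]$ into sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of size at least $\lfloor K/3\rfloor$. Run Algorithm \ref{alg:run} with $\mathcal A_1$ and with $\mathcal A_2$, obtaining $X^{(1)}$ and $X^{(2)}$. Solve two Procrustes problems to find the gauge that minimizes $\sum_{i\in\mathcal A_3}\|X_i^{(1)}-OX_i^{(2)}H^\sigma\|_F^2$, and return
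\begin{equation}\label{eq:out}
\hat X_i=X_i^{(1)}\quad(i\notin\mathcal A_1),\qquad \hat X_i=OX_i^{(2)}H^\sigma\quad(i\in\mathcal A_1).
\end{equation}
A run evaluates the score at most once per pair. Apart from the two eigenvector computations, the cost is therefore $O(K^2)$.

\section{Error analysis}

Theorems \ref{thm:upper} and \ref{thm:lud} assume that, for a sufficiently large absolute constant $C_0$,
\begin{equation}\label{eq:assume}
n\text{ is even},\qquad 4\le n\le K,\qquad p^2K\ge C_0\log K .
\end{equation}
In particular, $K$ is large and $K^{-2}\le\delta\le1/C_0$. Expectations are over both the rotations and the observations.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:assume}, the estimate \eqref{eq:out} satisfies $\E\,\MSE(\hat X)\le C\delta^2$.
\end{theorem}

The main difficulty is that the images of a block are no better oriented than the images they correct, so their errors could be passed on indefinitely. We rule this out with a Korn-type inequality: the lines near cell boundaries detect every deformation except a global rotation, with a constant independent of $n$ and $w$. The proof is in Appendix \ref{app:upper}.

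\begin{theorem}\label{thm:lower}
For every $K\ge2$, even $n\ge4$ and $p\in(0,1]$, every estimator $X$ satisfies $\E\,\MSE(X)\ge c\min(1,\delta^2)$.
\end{theorem}

Thus the optimal error has order $\delta^2$ under \eqref{eq:assume}. Its dependence on $p$ changes at $p\asymp n^{-2}$, below which the correct symbol appears more often by chance than by detection. The proof, in Appendix \ref{app:lower}, moves only one rotation. Hence even knowing all the other rotations would improve the accuracy for an image by at most a constant factor.

\begin{theorem}\label{thm:lud}
Assume \eqref{eq:assume} and $np\ge1$. Let $X$ be any stationary point of \eqref{eq:lud}, selected measurably and possibly with knowledge of the true rotations. Then
\[
\E\,\MSE(X)\ge\frac c{n^2p^2K}\ge \frac c4\,K\delta^2 .
\]
\end{theorem}

This includes the global minimizers. The proof is in Appendix \ref{app:lud}.

\begin{remark}
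The condition $n\ge4$ is necessary. Replacing a single $R_i$ by $R_i\,\mathrm{diag}(1,-1,-1)$ changes the class of $(\phi,\phi')$ into that of $(-\phi,\phi')$ for every pair $(i,j)$. If $n=2$, then $q(-\phi)=q(\phi)$ almost surely, so each image can be flipped separately without changing the data.
\end{remark}

\section{Comparison with reported experiments}

We have run no new experiments. Table \ref{tab} rescales the errors reported in \cite[Table 1]{zhang} for the LUD-IRLS solver at the two highest detection rates. The rescaled values are nearly constant, which suggests that Theorem \ref{thm:lud} gives the true order of the LUD error in this range. At $p=0.1$ and $p=0.05$ the reported errors are larger than this scaling predicts.

\begin{table}[ht]
\centering
\caption{LUD errors from \cite{zhang}, with $n=360$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$(K,p)$&$(3000,0.5)$&$(5000,0.5)$&$(3000,0.3)$&$(5000,0.3)$\\
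\midrule
$\MSE$&$3.29\cdot10^{-7}$&$1.95\cdot10^{-7}$&$8.34\cdot10^{-7}$&$4.96\cdot10^{-7}$\\
$n^2p^2K\cdot\MSE$&$32.0$&$31.6$&$29.2$&$28.9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Limitations}

Rounded and randomly corrupted common lines determine the orientations with mean squared error of order $\delta^2$, and a block stochastic method attains this. The $1/K$ floor seen in the synthetic benchmark comes from the LUD objective.

Our results concern that benchmark model. They use uniform orientations, a known detection rate, and inliers that are rounded exactly. In noisy images a nearly correct line can land in a neighboring cell, which blurs the boundaries, and we do not expect the rate $K^{-2}$ to persist below the scale of that blur. Our constants are not optimized, so the theorems make no claim about which method is more accurate at a particular size such as $K=3000$. Finally, we do not claim that the condition $p^2K\ge C_0\log K$ is necessary.

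\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

If $R$ is fixed and $R'$ is Haar, then by \eqref{eq:euler} the angles $\phi,\theta,\phi'$ of $(R,R')$ are independent. The angles $\phi,\phi'$ are uniform, and $\theta$ has density $\frac12\sin\theta$. So the rounding errors $s=\phi-q(\phi)$ and $s'=\phi'-q(\phi')$ are uniform on $[-a,a]$, and
\begin{equation}\label{eq:basic}
\E\frac1{\sin\theta}=\frac\pi2,\qquad\Prob(\sin\theta<x)\le x^2,\qquad\Prob(\dist(\phi,\mathcal B)\le x)=\min(1,x/a).
\end{equation}
Throughout, $0<w\le\frac14$ and $b=a+w<\pi/2$. We often use $\min(1,w/a)\le2w/b$ and $w^2\le w/b$.

\subsection{Linearization of the score}

Call a pair of rotations \emph{active} if its viewing directions are parallel, or if $\phi$ or $\phi'$ is within $w$ of $\mathcal B$. Put $\kappa(\phi)=\zeta'(\phi-q(\phi))$.

\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(i)] $\|\zeta^{(r)}\|_\infty\le Cbw^{-r}$ for $r=0,1,2$. The function $\kappa$ is nonnegative, has period $2a$, and has mean one.
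\item[(ii)] $|g_w|\le Cb$, and $g_w(X,X';Y)=0$ unless $(X,X')$ is active. For fixed $X,X'$ and uniform $Y$, we have $\E g_w=0$ and $\Prob(g_w\ne0)\le Cb^2$.
\item[(iii)] For fixed $R$ and Haar $R'$, we have $\E\, g_w(R,R';Y^*(R,R'))=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\psi\in C^3$ and $1-\psi(x)\ge\min(1,x^2)$. The bound is immediate if $w\le2a$. If $w>2a$, the $r$th derivative of the difference in the numerator of $\zeta$ is at most $Caw^{-r-1}$, and the denominator is at least $4a^2/w^2$. Since $\psi$ increases on the negative axis and decreases on the positive axis, $\zeta'\ge0$ on $[-a,a]$. Its mean there is one because $\zeta(\pm a)=\pm a$.

(ii) The function $\zeta$ is supported within $w$ of $\{-a,a\}$, which gives the first sentence. Since $\mathcal G+a=\mathcal G-a$, we have $\sum_{y\in\mathcal G}\zeta(\phi-y)=0$ for every $\phi$. Hence \eqref{eq:score} sums to zero over all symbols. At most $(2b/a)^2$ of the $n^2/2$ symbols have a nonzero score.

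(iii) The score equals $\zeta(s)(t\cos\theta+v\sin\theta)+\zeta(s')t$, and $t$ depends only on $R$ and $\phi$. Now use independence and $\E\cos\theta=\E\zeta(s)=\E\zeta(s')=0$.
\end{proof}

Let $A_w(X,X')$ be the indicator that some pair $(\tilde X,\tilde X')$ with $d(\tilde X,X)\le w$ and $d(\tilde X',X')\le w$ is active. Define the positive semidefinite matrix
\[
W(R,R')=\frac{\kappa(\phi)\,t't'^T+\kappa(\phi')\,tt^T}{\sin\theta}.
\]
Exchanging the two rotations sends $(\phi,\phi',t,t')$ to $(\phi'+\pi,\phi+\pi,-t',-t)$, so $A_w$ and $W$ are symmetric in their arguments. If one argument is fixed and the other is Haar, then $\E\|W\|\le\pi$.

\begin{lemma}\label{lem:lin}
Let $R$ be fixed, let $R'$ be Haar, and write $Y^*=Y^*(R,R')$.
\begin{enumerate}
\item[(i)] $\E A_w(R,R')\le Cw/b$.
\item[(ii)] If $w\le\lambda\le\frac14$, then
\[
\E\sup_{|\xi|,|\xi'|\le\lambda w}\Big|g_w\big(e^{[\xi]}R,e^{[\xi']}R';Y^*\big)-g_w(R,R';Y^*)-W(R,R')(\xi'-\xi)\Big|\le C\lambda^{3/2}w .
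\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|\xi|,|\xi'|\le\rho$, and follow the path $(e^{\tau[\xi]}R,e^{\tau[\xi']}R')$ for $0\le\tau\le1$. Differentiating \eqref{eq:euler} gives $\xi'-\xi=\dot\phi\,v+\dot\theta\,u-\dot\phi'v'$. Hence, along the path,
\[
\dot\theta=\ip{\xi'-\xi}u,\qquad\dot\phi=\frac{\ip{\xi'-\xi}{t'}}{\sin\theta},\qquad\dot\phi'=\frac{\ip{\xi'-\xi}t}{\sin\theta}.
\]
From now on $\theta,\phi,\phi',t,t'$ denote the initial values. If $\sin\theta\ge4\rho$, the sine stays above $\frac12\sin\theta$ on the path. Then $t$ and $t'$ move by at most $C\rho/\sin\theta$, and the increment of $\phi$ satisfies
\begin{equation}\label{eq:incr}
|\Delta\phi|\le\frac{4\rho}{\sin\theta},\qquad\Delta\phi=\frac{\ip{\xi'-\xi}{t'}}{\sin\theta}+O\Big(\frac{\rho^2}{\sin^2\theta}\Big).
\end{equation}
The same holds for $\phi'$, with $t$ in place of $t'$.

(i) Take $\rho=w$. If $A_w=1$, then either $\sin\theta<4w$, or one of $\phi,\phi'$ is within $5w/\sin\theta$ of $\mathcal B$. Apply \eqref{eq:basic}.

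(ii) Take $\rho=\lambda w$, and first suppose $\sin\theta\ge4\lambda$. Both increments are then at most $w$. Only the representative $(q(\phi),q(\phi'))$ contributes to \eqref{eq:score}, and its factors $\chi$ equal one. The expression to be bounded vanishes unless $\phi$ or $\phi'$ is within $2w$ of $\mathcal B$. This event is independent of $\theta$ and has probability at most $Cw/b$. On it, Taylor's formula, \eqref{eq:incr} and Lemma \ref{lem:score}(i) bound the expression by
\[
Cb\Big(\frac{\lambda w}{\sin\theta}+\frac{\lambda^2}{\sin^2\theta}\Big).
\]
Since $w\le\lambda$, this case contributes at most $Cw\lambda^2\log(1/\lambda)$.

On $\{\sin\theta<4\lambda\}$ we bound the three terms separately. The linear term contributes at most $C\lambda\rho$. Both scores vanish unless $\sin\theta<4\rho$, or one of $\phi,\phi'$ is within $w+4\rho/\sin\theta\le8\rho/\sin\theta$ of $\mathcal B$. The probability that this happens together with $\sin\theta<4\lambda$ is at most
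\[
C\rho^2+C\min(\lambda^2,\lambda\rho/a)\le C\lambda^2w/b.
\]
As $|g_w|\le Cb$, the scores contribute at most $C\lambda^2w$.
\end{proof}

\subsection{Contraction of the linearized iteration}

All function norms are taken with respect to uniform probability measures. For $f:\SO\to\R^3$ and Haar $R'$, define
\[
D(R)=\E W(R,R'),\quad(\mathcal Wf)(R)=\E\,W(R,R')f(R'),\quad\Lambda=I-\frac D\pi,\quad\mathcal T=\Lambda+\frac{\mathcal W}\pi.
\]
Since $\kappa$ has period $2\pi/n$ with $n\ge4$, its second Fourier coefficient vanishes. So $\E\,\kappa(\phi)tt^T=\E\,tt^T=\frac12(I-vv^T)$, and \eqref{eq:geom} gives
\begin{equation}\label{eq:D}
D(R)/\pi=\tfrac38(I-vv^T)+\tfrac14vv^T,\qquad\|\Lambda(R)\|=\tfrac34 .
\end{equation}
The operator $\mathcal T$ is self-adjoint on $L^2$ and fixes the constants, which represent global rotations. The next lemma is the Korn-type inequality.

\begin{lemma}\label{lem:korn}
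If $\int f=0$, then $\|\mathcal Tf\|_2\le\frac{47}{48}\|f\|_2$.
\end{lemma}

\begin{proof}
By the symmetry of $W$, we have $\ip f{(I-\mathcal T)f}=\frac12Q$, where
\[
Q=\frac2\pi\,\E\Big[\frac{\kappa(\phi)}{\sin\theta}\ip{f(R)-f(R')}{t'}^2\Big].
\]
Since $W\succeq0$, we also have $I-\mathcal T\preceq2D/\pi\preceq\frac34I$. It therefore suffices to prove $Q\ge\|f\|_2^2/24$.

\emph{Step 1: a change of measure.} Under the weight $2\kappa(\phi)/(\pi\sin\theta)$, the angle $\phi$ has density $\kappa$ with respect to the uniform law, and $\theta$ is uniform. Thus $v'$ is uniform on half of the great circle orthogonal to $u$. The angle $\phi+\pi$ has the same weight and gives the other half. Consequently
\[
Q=\E\ip{f(R)-f(R')}{x\times y}^2
\]
under the following law, which we use for the rest of the proof. The rotation $R$ is Haar, $\phi$ is independent with density $\kappa$, and $x=R\bc(\phi)$. The vector $y$ is uniform on the unit circle of $x^\perp$, and $R'$ is uniform subject to $R'e_3=y$. Then $(x,y)$ is a uniform orthonormal pair, and $(R,\phi)\to x\to y\to R'$ is a Markov chain.

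\emph{Step 2: a form on tangent fields.} For tangent vector fields $F,G$ on $S^2$, put $B(F,G)=\E\ip{F(x)}y\ip{G(y)}x$. Let $\mathcal H_l$ be the spherical harmonics of degree $l$. The tangent fields decompose into the spaces $\nabla\mathcal H_l$ and $x\times\nabla\mathcal H_l$, $l\ge1$, which are pairwise inequivalent irreducible representations of $\mathrm O(3)$. The form $B$ is symmetric and invariant, so it is diagonal and acts as a scalar on each space.

To find the scalars, differentiate the addition formula $\sum_kh_k(x)h_k(y)=(2l+1)P_l(\ip xy)$, where $(h_k)$ is an orthonormal basis of $\mathcal H_l$ and $P_l$ is the Legendre polynomial. Use the tangent directions $(y,x)$ for the first family and $(y\times x,x\times y)$ for the second. As $\|\nabla h_k\|_2^2=l(l+1)$, the scalars are, respectively,
\[
\frac{P_l''(0)}{l(l+1)}=-P_l(0)\qquad\text{and}\qquad-\frac{P_l'(0)}{l(l+1)}=-\frac{P_{l-1}(0)}{l+1}.
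\]
Their moduli are at most $3/8$, except on $\mathcal P=\nabla\mathcal H_2\oplus(x\times\nabla\mathcal H_1)$. This space consists of the fields $F_\Gamma(x)=\Gamma x-\ip{\Gamma x}xx$ with $\tr\Gamma=0$, that is, the infinitesimal projective maps.

\emph{Step 3: removing the projective part.} Let $F_\Gamma$ be the orthogonal projection onto $\mathcal P$ of the field $y\mapsto\E[f(R')\times y\mid y]$. Define random vectors, tangent at $x$ and $y$ respectively, by
\[
Z=f(R)\times x+F_{\Gamma^T}(x),\qquad Z'=f(R')\times y-F_\Gamma(y).
\]
Then $\ip{f(R)-f(R')}{x\times y}=\ip Zy+\ip{Z'}x$, and $\E[Z'\mid y]$ is orthogonal to $\mathcal P$. By Step 2 and Jensen's inequality,
\begin{equation}\label{eq:Q}
Q=\tfrac12\E|Z|^2+\tfrac12\E|Z'|^2+2B\big(\E[Z\mid x],\E[Z'\mid y]\big)\ge\tfrac18\big(\E|Z|^2+\E|Z'|^2\big).
\end{equation}

\emph{Step 4: only rotations remain.} Write $\Gamma=\Sigma+[o]$ with $\Sigma$ symmetric, and put $\tilde f=f-o$. Then $Z=\tilde f(R)\times x+F_\Sigma(x)$ and $Z'=\tilde f(R')\times y-F_\Sigma(y)$. With $v=Re_3$,
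\[
\ip Z{v\times x}=\ip{\tilde f(R)}v+\ip{\Sigma x}{v\times x}.
\]
For fixed $R$, the last term is a combination of $\cos2\phi$ and $\sin2\phi$, so its mean under $\kappa$ is zero. Hence
\[
\E|Z|^2\ge\E\ip{\tilde f(R)}v^2+\tfrac12\|F_\Sigma\|_2^2 .
\]
Since $R'$ is also Haar, Cauchy--Schwarz gives $\E|\tilde f(R)\times v|^2\le3\big(\E|Z'|^2+\frac12\|F_\Sigma\|_2^2\big)$. Combining these two bounds with \eqref{eq:Q}, we obtain $\|f\|_2^2\le\|\tilde f\|_2^2\le24Q$.
\end{proof}

\begin{lemma}\label{lem:sup}
For all bounded $f$ and $r\ge0$, we have $\|\mathcal T^rf-\int f\|_\infty\le C(0.99)^r\|f\|_\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the scalar operator with kernel $(\kappa(\phi)+\kappa(\phi'))/(\pi\sin\theta)$. Then $\mathcal N1=1$, and $|\mathcal Wf|\le\pi\mathcal N|f|$ pointwise. We first show that $\|\mathcal N^3\|_{L^2\to L^\infty}\le C$.

For a unit vector $\alpha$, let $J_\alpha$ send a function $h$ on $S^2$ to $R\mapsto h(R\alpha)$. Let $\mathcal U$ be the Funk transform, which averages over the great circle orthogonal to a point and acts on $\mathcal H_l$ as $P_l(0)$. By Step 1 above and symmetry, $\mathcal N$ is an average of the operators $J_{\bc(\phi)}\mathcal UJ_{e_3}^*$ and their adjoints. Each $J_\alpha^*J_{\alpha'}$ is a contraction commuting with rotations, so it acts on $\mathcal H_l$ as a scalar of modulus at most one. Thus $\mathcal N^3$ is an average of operators $J_\alpha\mathcal VJ_{\alpha'}^*$, where $\mathcal V$ has multipliers bounded by $|P_l(0)|^3$. The squared $L^2\to L^\infty$ norm of $\mathcal V$ is at most $\sum_l(2l+1)P_l(0)^6$. This sum is finite because $|P_l(0)|\le C(1+l)^{-1/2}$.

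We may assume $\int f=0$. Put $h_r=(48/47)^r|\mathcal T^rf|$, so that $\|h_r\|_2\le\|f\|_\infty$ by Lemma \ref{lem:korn}. The identity $\mathcal T^r=\Lambda^r+\pi^{-1}\sum_{k<r}\Lambda^{r-1-k}\mathcal W\mathcal T^k$ and \eqref{eq:D} give
\[
h_r\le\|f\|_\infty+2\sum_{k<r}\mathcal Nh_k .
\]
Substitute this inequality into itself twice and use the bound on $\mathcal N^3$. The result is $\|h_r\|_\infty\le C(1+r)^3\|f\|_\infty$, and $47/48<0.99$.
\end{proof}

\subsection{Accuracy of the initialization}

\begin{lemma}\label{lem:init}
For every $\eta>0$ there are $c_\eta,C_\eta>0$ and a gauge, determined by the rotations and observations within $\mathcal S_0$, such that the initial estimate of each $i\notin\mathcal S_0$ satisfies
\[
\Prob\big(d(X_i,OR_iH^\sigma)>\eta\big)\le C_\eta Ke^{-c_\eta p^2K}.
\]
\end{lemma}

\begin{proof}
In this proof we drop the zero third coordinate of $\bc$ where appropriate. Let $\Phi(R)\in\R^{2\times3}$ be the transpose of the first two columns of $R$, so that $\E\,\Phi^T\Phi=\frac23I$. Let $\mathcal M$ be the self-adjoint operator on $L^2(\SO;\R^2)$ with kernel $M(R,R')=\bc(q(\phi))\bc(q(\phi'))^T$. Its Hilbert--Schmidt norm is one, and $\E[M_{ij}\mid R_i,R_j]=pM(R_i,R_j)$.

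\emph{The spectral gap.} We have $R'\bc(q(\phi'))=u\cos s'-t'\sin s'$. Averaging first over $\phi'$ and then over $\phi$ gives
\[
\mathcal M\Phi=\mu\Phi,\qquad\mu=\frac12\Big(\frac{\sin a}a\Big)^2\ge\frac4{\pi^2}>\frac25 .
\]
We claim that all the other eigenvalues are at most $5/16$.

The frame $(u,t,v)=R\exp(\phi[e_3])$ is Haar and independent of $(\phi,\theta,\phi')$. Given $f$, put $h(u,v)=\E[\ip{\bc(q(\phi))}{f(R)}\mid u,v]$. Then $\ip f{\mathcal Mf}=\E\,h(u,v)h(u,v')$, where $v'$ is $v$ turned about $u$ by $\theta$. For $k\ne0$, the number $\E\cos k\theta$ is $0$ if $k$ is odd and $1/(1-k^2)<0$ if $k$ is even. Expanding $h(u,\cdot)$ in a Fourier series therefore gives $\mathcal M\preceq\mathcal C^*\mathcal C$, where $\mathcal Cf(u)=\E[h(u,v)\mid u]$.

The adjoint sends a function $G$ on $S^2$ to $\mathcal C^*G(R)=\E_\phi[\bc(q(\phi))G(R\bc(\phi))]$. So $\mathcal C\mathcal C^*$ acts on $\mathcal H_l$ as the scalar
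\[
\E\big[\cos(q(\phi)-q(\phi'))P_l(\cos(\phi-\phi'))\big]=\sum_{j=0}^l\alpha_j\alpha_{l-j}|\gamma_{l-2j}|^2 .
\]
Here $\alpha_j=\binom{2j}j4^{-j}$, the $\gamma_k$ are the Fourier coefficients of $e^{\mathrm iq(\phi)}$, and we used $P_l(\cos x)=\sum_j\alpha_j\alpha_{l-j}e^{\mathrm i(l-2j)x}$. We have $\sum|\gamma_k|^2=1$, and $\gamma_k=0$ for even $k$. The scalar is thus zero for even $l$, and at most $\max_j\alpha_j\alpha_{l-j}\le5/16$ for $l\ge3$. Since $\dim\mathcal H_1=3$, the min-max principle proves the claim.

\emph{The sampled matrix.} The kernel $M^\perp(R,R')=M(R,R')-\frac{3\mu}2\Phi(R)\Phi(R')^T$ defines an operator $\mathcal M^\perp$ with spectrum in $[-1,5/16]$ and Hilbert--Schmidt norm at most one. Let $\mathbf M^\perp$ be its sample on $\mathcal S_0$, with zero diagonal blocks. Fix an integer $J$ with $3^{-4}(4/3)^{2J}>(21/16)^{2J}+1$, and put $\omega(x)=x^4(1+x)^{2J}\ge0$. Then $\tr\omega(\mathcal M^\perp)\le(21/16)^{2J}$.

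Expanding traces over closed walks shows that $\tr\omega(\mathbf M^\perp/K_0)$ has mean $\tr\omega(\mathcal M^\perp)+O(1/K)$, and that it changes by $O(1/K)$ when one rotation changes. By the bounded differences inequality, it is less than $\omega(1/3)$ with probability at least $1-Ce^{-cK}$. In that case $\lambda_{\max}(\mathbf M^\perp/K_0)<1/3$.

Let $\boldsymbol\Phi$ stack the $\Phi(R_j)$, $j\in\mathcal S_0$, and let $\eta$ be small. Outside an event of probability $C_\eta Ke^{-c_\eta p^2K}$,
\[
\Big\|\frac{\mathbf M}{pK_0}-\frac{3\mu}{2K_0}\boldsymbol\Phi\boldsymbol\Phi^T-\frac{\mathbf M^\perp}{K_0}\Big\|\le\eta,\qquad
\Big\|\frac{\mathbf M^\perp\boldsymbol\Phi}{K_0}\Big\|_F\le\eta\sqrt{K_0},\qquad
\Big\|\frac{\boldsymbol\Phi^T\boldsymbol\Phi}{K_0}-\frac23I\Big\|\le\eta .
\]
The first bound follows from the matrix Bernstein inequality \cite{tropp}. Indeed, given the rotations, the centered matrix $\mathbf M$ is a sum of independent bounded terms with variance parameter $O(K)$, so its norm exceeds $x$ with probability at most $CKe^{-cx^2/(K+x)}$. The other two bounds follow from Hoeffding's inequality, applied to each block.

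Hence the fourth eigenvalue of $\mathbf M/(pK_0)$ is at most $\frac13+\eta<\mu-\frac1{20}$, while $\|(\mathbf M/(pK_0)-\mu I)\boldsymbol\Phi\|_F\le C\eta\sqrt{K_0}$. The component of $\boldsymbol\Phi$ orthogonal to the top three eigenvectors thus has norm at most $C\eta\sqrt{K_0}$. It follows that $\|U-\boldsymbol\Phi O_0^T\|_F\le C\eta\sqrt{K_0}$ for some $O_0\in\mathrm O(3)$.

\emph{The extension.} Fix $i\notin\mathcal S_0$. Outside a further event of probability $C_\eta e^{-c_\eta p^2K}$,
\[
\frac1{pK_0}\sum_jM_{ij}U_j=\frac1{K_0}\sum_jM(R_i,R_j)U_j+O(\eta)=\mu\Phi(R_i)O_0^T+O(\eta).
\]
The first equality is Hoeffding's inequality given $U$ and the rotations, with $\sum_j\|U_j\|_F^2=2K_0$. For the second, replace $U_j$ by $\Phi(R_j)O_0^T$ using Cauchy--Schwarz, and apply Hoeffding's inequality given $R_i$. Finally, $\Phi(R_i)O_0^T$ equals $\Phi(O_0R_i)$ if $\det O_0=1$, and $\Phi(-O_0R_iH)$ otherwise. The polar factor is locally Lipschitz at matrices of full rank, so rescaling $\eta$ completes the proof.
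\end{proof}

\subsection{One epoch}

At any stage of a run, let $\mathcal F$ be generated by the true rotations of the retired images and the observations among them. By the \emph{corruption variables} of a pair we mean its detection coin and its replacement symbol.

The estimate of an unretired image $i$ is a function of $\mathcal F$, of $R_i$, and of the corruption variables joining $i$ to retired images. This function is the same for all $i$. Hence, given $\mathcal F$, the pairs $(R_i,X_i)$ of unretired images are i.i.d., each $R_i$ is Haar, and the corruption variables between unretired images are independent of these pairs. The same holds if we attach earlier iterates to each image, or replace $R_i$ by $OR_iH^\sigma$ for an $\mathcal F$-measurable gauge.

Write $X_i=\exp([\xi_i])R_i$ with $|\xi_i|\le\pi$. The symbol $\E_j$ denotes expectation over another unretired image $j$, given $\mathcal F$ and image $i$. For a step with block $\mathcal S$ and window $w$, define the effective sample size
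\[
\nu=\frac{|\mathcal S|\,p^2w}{b\,(p+b^2)} .
\]
In the last epochs $\nu$ is only of constant order, so we cannot expect all images to stay accurate. The next lemma allows a fraction of them to be arbitrarily wrong.

\begin{lemma}\label{lem:step}
There are absolute constants $\lambda_0\in(0,\frac18]$ and $C_1\ge1$ with the following property. Let $w\le\lambda\le\lambda_0$ and $\lambda^{3/2}\le\gamma\le\lambda$. Condition on $\mathcal F$ before a step. Suppose that the unretired images carry vectors $z_i$ with $|z_i|\le\lambda w$, and that the triples $(R_i,\xi_i,z_i)$ are i.i.d.\ and independent of the corruption variables between these images. Put
\[
\beta=\Prob(|\xi_i-z_i|>\gamma w),\qquad z_i^+=z_i+\frac1\pi\E_j\big[W(R_i,R_j)(z_j-z_i)\big].
\]
Then the updated error $\xi_i^+$ of each unretired $i\notin\mathcal S$ satisfies
\[
\Prob\big(|\xi_i^+-z_i^+|>C_1\gamma w\big)\le C\beta/\gamma+6e^{-c\gamma^2\nu}.
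\]
\end{lemma}

\begin{proof}
Call $j$ \emph{regular} if $|\xi_j-z_j|\le\gamma w$. In that case $|\xi_j|\le2\lambda w\le w$. The influence of the irregular images on $i$ is measured by
\[
V_i=\E_j\Big[\one\{j\text{ irregular}\}\big(bA_w(R_i,X_j)+bA_w(R_i,R_j)+w\|W(R_i,R_j)\|\big)\Big].
\]
The rotation $R_i$ is Haar and independent of image $j$. Integrating over $R_i$ first and using Lemma \ref{lem:lin}(i), we get $\E V_i\le Cw\beta$. So, except with probability $C\beta/\gamma$, image $i$ is regular and $V_i\le\gamma w$. Fix such a value of its triple. The vectors $g_j=g_w(X_i,X_j;Y_{ij})$, $j\in\mathcal S$, are then i.i.d.

Write $Y^*=Y^*(R_i,R_j)$. By Lemma \ref{lem:score}(ii), the mean of $g_j/p$ is $\E_j\,g_w(X_i,X_j;Y^*)$. Compare this integrand with
\[
g_w(R_i,R_j;Y^*)+W(R_i,R_j)(z_j-z_i),
\]
whose mean is $\pi(z_i^+-z_i)$ by Lemma \ref{lem:score}(iii). By Lemma \ref{lem:lin}(ii) with $2\lambda$, the regular $j$ contribute at most $C\lambda^{3/2}w+2\pi\gamma w$ to the difference. The irregular $j$ contribute at most $CV_i$. Therefore
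\[
\big|\E g_j/(\pi p)-(z_i^+-z_i)\big|\le C\gamma w .
\]

The pair $(X_i,X_j)$ is active with probability at most $\E_jA_w(R_i,R_j)+V_i/b\le Cw/b$. By Lemma \ref{lem:score}(ii), $\Prob(g_j\ne0)\le C(p+b^2)w/b$. It follows that
\[
\E|g_j/p|^2\le Cw^2|\mathcal S|/\nu,\qquad|g_j/p|\le Cb/p\le Cw|\mathcal S|/\nu .
\]
By Bernstein's inequality in each coordinate, the average of the $g_j/p$ is within $\gamma w$ of its mean, except with probability $6e^{-c\gamma^2\nu}$. The step before clipping is then $z_i^+-z_i+O(\gamma w)$. Its norm is at most $C\lambda w$, so it is not clipped if $\lambda_0$ is small. Finally, the Baker--Campbell--Hausdorff formula gives $\xi_i^+=\xi_i+h_i+O(\lambda^2w^2)$.
\end{proof}

\begin{proposition}\label{prop:epoch}
There are absolute constants $m\in\mathbb N$, $\varepsilon\in(0,\frac14]$ and $C_2\ge1$ with the following property. Suppose that, at the start of an epoch with window $w\le\varepsilon$, an $\mathcal F$-measurable gauge satisfies
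\[
\Prob\big(d(X_i,OR_iH^\sigma)>\varepsilon w\big)\le\beta
\]
for unretired $i$. Then there is an $\mathcal F$-measurable $O'$ with $d(O,O')\le\varepsilon w$ such that, for $i$ unretired at the end of the epoch,
\[
\Prob\big(d(X_i,O'R_iH^\sigma)>\varepsilon w/2\big)\le C_2(\beta+e^{-c\nu}).
\]
\end{proposition}

\begin{proof}
We may assume that the gauge is trivial. At the start of the epoch, put
\[
z_i^0=\xi_i\one\{|\xi_i|\le\varepsilon w\},\qquad f(R)=\E[z_i^0\mid\mathcal F,R_i=R],\qquad o=\textstyle\int f,
\]
and define
\[
z_i^r=\Lambda(R_i)^r\big(z_i^0-f(R_i)\big)+(\mathcal T^rf)(R_i).
\]
Retiring other images does not change the conditional law of $(R_j,z_j^0)$. So the conditional mean of $z_j^r$ given $R_j$ is $(\mathcal T^rf)(R_j)$ throughout the epoch, and $z_i^{r+1}=(z_i^r)^+$ in the notation of Lemma \ref{lem:step}. By \eqref{eq:D} and Lemma \ref{lem:sup}, there is an absolute $C_3$ such that
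\[
|z_i^r-o|\le C_3(0.99)^r\varepsilon w\qquad\text{almost surely}.
\]

Choose $m$ with $C_3(0.99)^m\le\frac14$. Put $\lambda=(C_3+1)\varepsilon$ and $\gamma_r=C_1^r\lambda^{3/2}$. Then choose $\varepsilon$ so small that $\lambda\le\lambda_0$ and $\gamma_m\le\varepsilon/4$. Apply Lemma \ref{lem:step} with $\gamma=\gamma_r$ for $r=0,\dots,m-1$. Its bound is affine in the conditional failure probability, so we may take expectations after each step. This gives
\[
\Prob(|\xi_i-z_i^m|>\varepsilon w/4)\le C_2(\beta+e^{-c\nu})
\]
at the end of the epoch. Outside this event, $|\xi_i-o|\le\varepsilon w/2$. The map $\xi\mapsto\exp([\xi])$ is $1$-Lipschitz for the distance $d$, so $O'=\exp([o])$ has the required properties.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider one run. We have $\delta/2<w_L\le\delta$ and $L\le C\log K$. Let $\nu_k$ be the effective sample size in epoch $k$. If $w_k\le a$, then $b\asymp a$. Since $\delta\asymp a(p+a^2)/(p^2K)$, this gives
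\[
\nu_k\ge\frac{c\,w_k}{\delta\,\ell_k^2}\ge\frac{c\,2^{L-k}}{(L+1-k)^2}.
\]
If $w_k>a$, then $b\le2w_k\le2^{-k}$. Since $p\ge K^{-1/2}$, this gives
\[
\nu_k\ge\frac{cK}{\ell_k^2}\min(p,p^24^k)\ge c\min\Big(\frac{\sqrt K}{\log^2K},\ p^2K\Big).
\]

Start from the gauge $(O_1,\sigma)$ of Lemma \ref{lem:init} with $\eta=\varepsilon^2$, and obtain $O_2,\dots,O_{L+1}$ from Proposition \ref{prop:epoch}. For $i\notin\mathcal A$, let $\beta_k$ be the probability that $d(X_i,O_kR_iH^\sigma)>\varepsilon w_k$ at the start of epoch $k$. Then $\beta_{k+1}\le C_2(\beta_k+e^{-c\nu_k})$. Because $C_2^L\le K^C$, the initialization and the epochs with $w_k>a$ contribute at most $K^{-10}$ to any $\beta_k$ when $C_0$ is large. Therefore, for $1\le k\le L$,
\[
\beta_k\le K^{-10}+\sum_{r>L-k}C_2^{r+1}\exp\Big(-\frac{c\,2^r}{(r+1)^2}\Big)\le K^{-10}+C\exp\big(-c\,2^{(L-k)/2}\big),
\]
and $\beta_1\le K^{-10}$.

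From the start of epoch $k$ onward, clipping limits the total motion of $X_i$ to $2mw_k$, and the gauge moves by at most $2\varepsilon w_k$. So the final error exceeds $(2m+1)2^{L-k}\delta$ with probability at most $\beta_k$. Choosing $k$ according to $x$, we obtain
\[
\Prob\big(d(X_i,O_{L+1}R_iH^\sigma)>x\delta\big)\le Ce^{-c\sqrt x}+K^{-10}\qquad(x\ge0).
\]
Since $d\le\pi$ and $\delta\ge K^{-2}$, the expected squared error of each output of a run is at most $C\delta^2$.

It remains to merge the two runs. Changing the gauge of either run, and transforming the Procrustes minimizer accordingly, does not affect $\MSE(\hat X)$. We may thus assume that
\[
\mathcal E=\frac1K\sum_{r=1,2}\ \sum_{i\notin\mathcal A_r}\|X_i^{(r)}-R_i\|_F^2
\]
has mean at most $C\delta^2$. Comparing the minimizer $(O,\sigma)$ with $(I,0)$ and using the triangle inequality gives
\begin{equation}\label{eq:merge}
\frac1{|\mathcal A_3|}\sum_{i\in\mathcal A_3}\|R_i-OR_iH^\sigma\|_F^2\le C\mathcal E .
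\end{equation}
If $\sigma=0$, the left side is $\|I-O\|_F^2$, and $\MSE(\hat X)\le C\mathcal E$ follows. If $\sigma=1$, the left side is $6-2\tr(O\bar H)$, where $\bar H$ is the average of $R_iHR_i^T$ over $\mathcal A_3$. We have $\E\bar H=-I/3$ and $\tr O\ge-1$. Outside an event of probability $Ce^{-cK}$, the left side of \eqref{eq:merge} is therefore at least $5$ for every $O$, and again $\MSE(\hat X)\le8\le C\mathcal E$. Taking expectations proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use Le Cam's two-point method. Write $v_i=R_ie_3$. The inner products $\ip{v_i}{v_j}$ are gauge invariant, and the average over $i\ne j$ of $(\ip{X_ie_3}{X_je_3}-\ip{v_i}{v_j})^2$ is at most $4\,\MSE(X)$. By symmetry, it suffices to show that every estimator $T$ of $\ip{v_1}{v_2}$ has mean squared error at least $c\min(1,\delta^2)$.

Let $\rho=c_1\min(1,\delta)$ for a small constant $c_1$, and put $Z=\exp(\rho[e_3])$. The configurations $R=(R_1,\dots,R_K)$ and $\tilde R=(ZR_1,R_2,\dots,R_K)$ have the same law. Their target values differ by $\Delta=\ip{Zv_1-v_1}{v_2}$, and $\Prob(|\Delta|\ge c\rho)\ge\frac12$.

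Let $N$ be the number of $j\ge2$ with $Y^*(ZR_1,R_j)\ne Y^*(R_1,R_j)$. Along the path from $R_1$ to $ZR_1$, a symbol can change only if an angle meets $\mathcal B$ or the viewing directions become parallel. Lemma \ref{lem:lin}(i) with $w=\rho$ therefore gives $\E N\le CKn\rho$.

Given the rotations, the laws $\Prob_R$ and $\Prob_{\tilde R}$ of the data are product measures that differ in $N$ factors. Put $p_0=2(1-p)/n^2$, so that $p+p_0\ge\max(p,2/n^2)$. Each differing factor has Hellinger affinity $1-h$, where
\[
h=\big(\sqrt{p+p_0}-\sqrt{p_0}\big)^2\le\frac{p^2}{p+p_0}\le\frac{2p^2n^2}{1+pn^2}=\frac2{nK\delta}.
\]
The total affinity is at least $1-hN$, and $\E[hN]\le Cc_1$. For small $c_1$, the affinity is thus at least $\frac12$ with probability at least $\frac34$. On that event, Cauchy--Schwarz gives $\sum_Y\min(\Prob_R(Y),\Prob_{\tilde R}(Y))\ge\frac18$. Averaging the risks at $R$ and $\tilde R$, we conclude that
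\[
\E(T-\ip{v_1}{v_2})^2\ge\frac14\,\E\Big[\Delta^2\sum_Y\min\big(\Prob_R(Y),\Prob_{\tilde R}(Y)\big)\Big]\ge c\rho^2 .
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lud}}\label{app:lud}

We show that the LUD gradient at the truth is too large to be cancelled by a small displacement. Put
\[
r_{ij}=R_i\bc_{ij}-R_j\bc_{ji},\qquad T_i=\sum_{j\ne i}R_i\bc_{ij}\times\frac{r_{ij}}{|r_{ij}|}.
\]
The summands and the numbers $|r_{ij}|$ do not depend on the representatives of the symbols. Given $R_i$, they are i.i.d.\ over $j$.

\emph{Size of the gradient.} If $\alpha$ is the angle between $R_i\bc_{ij}$ and $R_j\bc_{ji}$, the corresponding summand has norm $\cos(\alpha/2)$. For an inlier, $\alpha\le2a\le\pi/2$. For an outlier, $R_j\bc_{ji}$ is uniform on the sphere and independent of $(R_i,\bc_{ij})$. In both cases the mean squared norm is at least $\frac12$. So, conditionally on $R_i$,
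\[
\E|T_i|^2\ge\frac{K-1}2,\qquad\E|T_i|^4\le C\big(|\E T_i|^4+K^2\big)\le C\big(\E|T_i|^2\big)^2 .
\]
H\"older's inequality now gives $\E|T_i|\ge c\sqrt K$.

\emph{Small residuals.} For an inlier,
\[
r_{ij}=(u\cos s-t\sin s)-(u\cos s'-t'\sin s'),\qquad\ip{r_{ij}}v=\sin\theta\sin s' .
\]
Thus $|r_{ij}|\le x$ forces $|s'|\le Cx/\sin\theta$. Given $\theta$ and $s'$, it also confines $s$ to a set of length at most $Cx$. Using \eqref{eq:basic} and adding the outliers, we get
\[
\Prob(|r_{ij}|\le x\mid R_i)\le p\min(1,Cn^2x^2)+\min(1,x^2).
\]
In particular $r_{ij}\ne0$ almost surely. Integrating against $x^{-2}dx$ gives $\E[\,|r_{ij}|^{-1}\mid R_i]\le C(np+1)\le Cnp$.

Put $\tau=K^{-1/3}/(n\sqrt p)$, and let $N$ count the ordered pairs with $|r_{ij}|\le\tau$. Then $\E N\le CK^{4/3}$. The variables $\tau\one\{|r_{ij}|>\tau\}/|r_{ij}|$ lie in $[0,1]$, and $Knp\tau=\sqrt p\,K^{2/3}\ge K^{5/12}$. By Chernoff's inequality, outside an event of probability $K\exp(-K^{5/12})$,
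\begin{equation}\label{eq:rows}
\sum_{j\ne i}\frac{\one\{|r_{ij}|>\tau\}}{|r_{ij}|}\le CKnp\qquad\text{for every }i.
\end{equation}

\emph{Conclusion.} Gauges preserve stationarity, so we may align $X$ optimally with the truth. Put $d_i=\|X_i-R_i\|_F$. The subgradients in \eqref{eq:stat} satisfy
\[
\Big|z_{ij}-\frac{r_{ij}}{|r_{ij}|}\Big|\le\min\Big(2,\ \frac{2(d_i+d_j)}{|r_{ij}|}\Big).
\]
This also holds when the residual at $X$ is zero, because then $|r_{ij}|\le d_i+d_j$. Subtract \eqref{eq:stat} from $T_i$, take norms, and sum over $i$. On the event \eqref{eq:rows}, this gives
\[
\sum_i|T_i|\le CKnp\sum_id_i+2N .
\]
The left side is at most $K^2$ and has mean at least $cK^{3/2}$. Taking expectations, we obtain for large $K$
\[
\E\,\frac1K\sum_id_i\ge\frac c{np\sqrt K}.
\]
By Jensen's inequality, $\E\,\MSE(X)\ge c/(n^2p^2K)$. The second inequality in the theorem holds because $np\ge1$ implies $\delta\le2/(npK)$.\qed

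\end{document}
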